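# Sharp dependence of the prediction horizon on the controllability index in receding-horizon linear quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Tsiamis and De Schutter suggested that a prediction horizon just above the controllability index $\ell$ can suffice for near-optimal receding-horizon linear quadratic (LQ) control. Their guarantee, however, decays on the time scale of the norm $\|P_\star\|$ of the Riccati solution, which can be exponential in $\ell$. This work determines the horizon that is needed in the worst case. We consider systems of any dimension with identity stage weights, system matrices of norm at most $M>1$, and an $\ell$-step controllability matrix whose smallest singular value is bounded below. With an exact model, a fixed performance target and a fixed bound on the relative error of the terminal matrix, the required horizon is $\Theta(\ell M^\ell)$ as $\ell\to\infty$. If the Hautus test also holds on the unit circle with a margin $d\in(0,M-1)$, the required horizon is
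$$\Big(1+\frac{\log M}{\log(1+d)}\Big)\ell+O(1).$$
In the latter class, it drops to $1$ when the relative terminal error is below a threshold of order $\ell^{-1/2}$, and this order is sharp. The lower bounds are explicit systems that the controller fails to stabilize. The upper bounds follow from a dimension-free performance bound, which allows a small modeling error and, for fixed $d$, needs a horizon only logarithmic in $\|P_\star\|$.

**Index Terms.** Receding-horizon control, prediction horizon, controllability index, lower bounds.

## I. Introduction

Receding-horizon control (RHC) replaces an infinite-horizon optimal control problem by a sequence of problems of length $N$, each closed by a terminal cost [2], [3]. The horizon determines the computational effort, so it is useful to know which properties of the system force it to be long.

One candidate is the controllability index $\ell$, the number of steps that the input needs to reach every state. Shi, Tsiamis and De Schutter [1] bounded the suboptimality of receding-horizon LQ control in terms of the horizon, the modeling error and the terminal error. The decay rate of their bound improves once $N$ exceeds $\ell$. Supported by simulations, they concluded that such a horizon can be enough, and proposed $N=\ell$ or $N=\ell+1$ as a starting point for tuning [1, Rem. 4].

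This rule is far from what their bound certifies. With identity weights, the bound is proportional to $(1-1/\|P_\star\|)^{2(N-1)}$ for $N>\ell$ [1, Thm. 1]. It barely decreases until $N$ is comparable to $\|P_\star\|$, and $\|P_\star\|$ can grow exponentially with $\ell$. It is therefore unclear whether the necessary horizon is linear or exponential in $\ell$.

We show that both cases occur. The horizon is exponential when a mode near the unit circle may be almost uncontrollable. It is linear when such modes are excluded by a fixed margin, even though $\|P_\star\|$ can still be exponential, and we find the exact slope.

*Related work:* The standard horizon estimates use a cost controllability constant, which equals $\|P_\star\|$ in our setting. Without a terminal cost, they give a stabilizing horizon of order $\|P_\star\|\log\|P_\star\|$ [4], [5]. They have been extended to inexact models [6], [7], and they cover nonlinear and constrained problems, which we do not consider. For LQ problems, [8] uses the one-step contraction of the optimal closed loop, and [9] treats time-varying systems. Exponential convergence with system-dependent constants is established in [10], [11]. The recent work [12] computes the exact worst-case sensitivity of the first input to the horizon over norm-bounded plants. A terminal equality constraint gives stability with a horizon of about $\ell$ [13], whereas we study terminal costs of bounded relative error. To our knowledge, no earlier work gives matching upper and lower bounds on the horizon in terms of $\ell$.

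Several of our ingredients have precedents. Chains of states are used in [14] to show that the statistical cost of learning to control can be exponential in $\ell$. We quantify controllability as in [15]. Performance gaps that are quadratic in the modeling error go back to [15], [16]. Our margin is Eising's distance to uncontrollability [17], restricted to the unit circle. The decay estimate adapts Agmon's method of exponential weights [18]; such weights were applied to LQ optimality systems in [19].

*Contribution:*

1) We prove a dimension-free performance bound for the nominal RHC controller with any stabilizable model, provided that the combined error is small (Theorem 1). For a fixed margin, its decay starts after a time that is at most logarithmic in the norm of the Riccati solution. Under norm and controllability bounds, this time is at most linear in $\ell$.

2) We construct a single-input system on which, with zero terminal cost, this delay and the subsequent decay rate are attained (Theorem 2).

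3) We construct multi-input systems on which a terminal matrix between $P_\star$ and $(1+\delta)P_\star$ destabilizes the closed loop for any horizon below an explicit threshold (Theorem 3).

4) These results determine the worst-case horizon for an exact model: up to an additive constant for a margin $d\in(0,M-1)$, and up to a constant factor without a margin (Theorem 4).

*Outline:* Section II formulates the problem. Section III gives the upper bound and Section IV the lower bounds. Section V combines them. The proofs are in the appendices.

*Notation:* The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_F^2\triangleq x^\top Fx$ for $F\succ0$. Bold letters denote sequences, with $\|\mathbf x\|_F^2\triangleq\sum_t\|x_t\|_F^2$. The smallest singular value is $\underline\sigma(\cdot)$ and the spectral radius is $\rho(\cdot)$. We write $\pm F_1\preceq F_2$ for $-F_2\preceq F_1\preceq F_2$, and $\log_a^+\triangleq\max\{0,\log_a\}$. The successor of a state $x$ is $x^+$.

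## II. Preliminaries and problem formulation

### A. Preliminaries

The true system is
$$x_{t+1}=A_\star x_t+B_\star u_t+w_t,$$
where $w_t$ is white noise with covariance $\sigma_w^2I$, $\sigma_w>0$. The stage cost is $\|x\|^2+\|u\|^2$. General weights $Q,R\succ0$ reduce to this case in the coordinates $Q^{1/2}x$ and $R^{1/2}u$, in which all norms below should then be evaluated. Our upper bounds hold for any positive-definite noise covariance.

For $F\succeq0$, define
$$\mathcal K_{A,B}(F)\triangleq(I+B^\top FB)^{-1}B^\top FA,\qquad \mathcal R_{A,B}(F)\triangleq I+A^\top F\big(A-B\mathcal K_{A,B}(F)\big),$$
and let $\mathcal R^{(i)}_{A,B}$ be the $i$-fold iterate of $\mathcal R_{A,B}$. The controller knows a model $(\hat A,\hat B)$ with $\|\hat A-A_\star\|\le\varepsilon_{\rm m}$ and $\|\hat B-B_\star\|\le\varepsilon_{\rm m}$. It minimizes the predicted cost
$$\sum_{t=0}^{N-1}\big(\|x_t\|^2+\|u_t\|^2\big)+x_N^\top Px_N,\qquad P\succeq0,$$
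and applies the first input. This gives $u=-K_{\rm RHC}x$, where
$$K_{\rm RHC}=\mathcal K_{\hat A,\hat B}\big(\mathcal R^{(N-1)}_{\hat A,\hat B}(P)\big).$$

For a stabilizable true system, let $P_\star\succeq I$ be the positive-definite fixed point of $\mathcal R_{A_\star,B_\star}$. Put $K_\star\triangleq\mathcal K_{A_\star,B_\star}(P_\star)$ and $L_\star\triangleq A_\star-B_\star K_\star$. The corresponding matrices of the model are $\hat P$, $\hat K$ and $\hat L$.

A stabilizing gain $K$ has average cost $J_K=\sigma_w^2\operatorname{tr}P_K$, where $x^\top P_Kx$ is its total noise-free cost from $x$. We use the relative performance gap
$$\mathcal G(K)\triangleq J_K/J_{K_\star}-1,$$
with $\mathcal G(K)=\infty$ if $K$ is not stabilizing.

We say that $P$ has *relative error at most $\delta$* if $\pm(P-P_\star)\preceq\delta P_\star$. The choice $P=0$ has relative error $1$. The assumption $\|P-P_\star\|\le\varepsilon_{\rm p}$ of [1] implies relative error at most $\varepsilon_{\rm p}$.

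### B. Problem formulation

The *margin* of a pair $(A,B)$ is
$$\min_{|z|=1}\underline\sigma\big([\,zI-A\quad B\,]\big).$$
By the Hautus test, every stabilizable pair has a positive margin.

For $\ell\ge2$, $M>1$, $\nu\in(0,1]$ and $d\ge0$, let $\mathcal S(\ell,M,\nu,d)$ be the set of pairs, of any state and input dimensions, that have margin at least $d$ and satisfy
$$\|A\|\le M,\qquad\|B\|\le M,\qquad\mathcal C_\ell\mathcal C_\ell^\top\succeq\nu^2I,$$
where $\mathcal C_\ell\triangleq[\,B\ \ AB\ \cdots\ A^{\ell-1}B\,]$. Their controllability index is at most $\ell$. It equals $\ell$ in all our examples. Throughout, we write
$$a\triangleq1+d,\qquad b\triangleq\nu M^{1-\ell},\qquad\Gamma\triangleq\frac{M^{\ell+1}}{\nu(M-1)^2}.\tag{1}$$

**Problem 1.** Suppose that the model is exact. Find the smallest integer $N_\star(\delta,\eta)\ge1$ such that $\mathcal G(K_{\rm RHC})\le\eta$ for every system in $\mathcal S(\ell,M,\nu,d)$, every $P\succeq0$ of relative error at most $\delta$, and every $N\ge N_\star(\delta,\eta)$.

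We write $N_\star^0(\eta)$ for the same quantity when only $P=0$ is allowed. Thus $N_\star^0(\eta)\le N_\star(1,\eta)$.

## III. Suboptimality analysis with a margin

### A. Decay of the optimal closed loop

Consider a noise-free optimal trajectory $x_t=L_\star^tx_0$, $u_t=-K_\star x_t$, and define
$$\omega_t\triangleq(x_t,u_t),\qquad\lambda_t\triangleq P_\star x_t,\qquad V_t\triangleq x_t^\top P_\star x_t.$$
Then $\|\omega_t\|^2=V_t-V_{t+1}$ and $V_t\le\|\lambda_t\|^2$. For any sequence $\boldsymbol\mu$, let
$$(\mathcal D\boldsymbol\mu)_t\triangleq\big(\mu_t-A_\star^\top\mu_{t+1},\ -B_\star^\top\mu_{t+1}\big).$$
The identities $P_\star=I+A_\star^\top P_\star L_\star$ and $K_\star=B_\star^\top P_\star L_\star$ give the costate equation
$$(\mathcal D\boldsymbol\lambda)_t=\omega_t,\qquad t\ge0.\tag{2}$$

Controllability bounds the costate after $\ell$ steps.

**Lemma 1.** *If $(A_\star,B_\star)\in\mathcal S(\ell,M,\nu,0)$, then $\|\lambda_\ell\|\le\Gamma\sqrt{V_0}$, and the margin is at least $1/\Gamma$.*

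The margin then makes the costate decay at a rate that does not involve $P_\star$.

**Proposition 1.** *Let $(A_\star,B_\star)$ be stabilizable with margin at least $d>0$. Then*
$$\|\lambda_t\|\le d^{-1}a^{t_0+1-t}\|\lambda_{t_0}\|,\qquad t>t_0\ge0.\tag{3}$$
*Consequently,*
$$\|P_\star L_\star^tx\|\le a^{T-t}\|x\|_{P_\star}\quad\text{for all }x\text{ and all integers }t\ge T,\tag{4}$$
*where*
$$T=1+\log_a^+\big(\|P_\star\|^{1/2}/d\big).\tag{5}$$
*If $(A_\star,B_\star)\in\mathcal S(\ell,M,\nu,d)$, then (4) also holds with*
$$T=\ell+1+\log_a^+(\Gamma/d).\tag{6}$$

We call either value of $T$ a *cutoff time* of the system, and we put
$$\tau\triangleq T+2+1/d.\tag{7}$$

### B. Convergence of Riccati iterations

The costate also controls the error of the Riccati iterations, even for a singular terminal matrix.

**Lemma 2.** *Let $(A_\star,B_\star)$ be stabilizable, and let $P\succeq0$ have relative error at most $\delta$. Then $F=\mathcal R^{(i)}_{A_\star,B_\star}(P)$ satisfies $\pm(F-P_\star)\preceq\delta Y^\top Y$ with $Y=P_\star^{1/2}$. For $i\ge1$, this also holds with $Y=P_\star L_\star^{i-1}$.*

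By (4), the relative error after $i$ iterations is therefore at most $\delta\min\{1,a^{-2(i-1-T)}\}$.

### C. Performance upper bound

The next result allows a modeling error. Its constants depend only on the model, which is known to the designer.

**Theorem 1.** *Let $(\hat A,\hat B)$ be stabilizable with margin at least $d>0$. Let $T$ be a cutoff time of $(\hat A,\hat B)$, and let $\tau$ be given by (7). Suppose that $P\succeq0$ and $\pm(P-\hat P)\preceq\delta\hat P$. Define*
$$\gamma_N\triangleq\begin{cases}\sqrt\tau,&N<T+2,\\[2pt]\min\big\{\sqrt\tau,\ (1+1/d)\,a^{-2(N-T-2)}\big\},&N\ge T+2,\end{cases}$$
$$E\triangleq\gamma_N\,\delta+\sqrt{2\tau\|\hat P\|}\;\varepsilon_{\rm m}.$$
*If $E\le1/20$, then $A_\star-B_\star K_{\rm RHC}$ is Schur stable and $P_{K_{\rm RHC}}\preceq(1+25E^2)P_\star$. In particular,*
$$\mathcal G(K_{\rm RHC})\le25E^2.$$

For an exact model and $\delta,\eta\le1$, Theorem 1 gives $\mathcal G(K_{\rm RHC})\le\eta$ whenever
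$$N\ge T+2+\tfrac12\log_a\big(20(1+1/d)\big)+\tfrac14\log_a(1/\eta).\tag{8}$$
With (5) and fixed $d$ and $\eta$, the right-hand side is $\frac12\log_a\|P_\star\|+O(1)$. Like [1, Thm. 1], the bound has two regimes. Here the first is a plateau, and the second has a rate independent of $\|P_\star\|$.

*Remark 1.* The terminal error can also be measured against $P_\star$, as in [1]. Suppose that $\beta\triangleq\sqrt{2\tau\|\hat P\|}\,\varepsilon_{\rm m}\le1/20$ and $\pm(P-P_\star)\preceq\delta'P_\star$. Then one may take $\delta=2\delta'+14\beta$; see Appendix II-D.

*Remark 2.* Every stabilizable system has margin at least $1/(2\|P_\star\|)$; see Appendix II-D. Hence (5) and (8) always recover the order $\|P_\star\|\log\|P_\star\|$ of the earlier estimates.

## IV. Lower bounds on the prediction horizon

### A. Zero terminal matrix

In the first construction, the input is amplified $\ell-1$ times and then attenuated before it reaches an unstable mode:
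$$\xi_1^+=Mu,\qquad\xi_k^+=M\xi_{k-1}\ \ (2\le k\le\ell-1),\qquad y^+=ay+b\,\xi_{\ell-1}.\tag{9}$$
A unit input moves $y$ by $\nu$ after $\ell$ steps, but it incurs a large state cost on the way. The controller accepts this cost only if the horizon is long enough for the growth of $y$ to justify it.

**Theorem 2.** *Let $d>0$ and $a^2+b^2\le M^2$. Then (9) belongs to $\mathcal S(\ell,M,\nu,d)$, and its Riccati solution has norm at least $2d(aM)^{2\ell-2}$. Let the model be (9), let $P=0$, and define*
$$N_0\triangleq\ell+\big\lfloor\tfrac12\log_a(1+2d^2/b^2)\big\rfloor.$$

*(a) If the model is exact, then $K_{\rm RHC}$ is not stabilizing for any $N\le N_0$.*

*(b) If the model is exact and $N_0<N<d/b^2$, then*
$$\mathcal G(K_{\rm RHC})\ge\Big(\frac d{2a}\Big)^4a^{-4(N-N_0+1)}.$$

*(c) If the true system is (9) with $b$ replaced by $b-\varepsilon_{\rm m}$, where $\varepsilon_{\rm m}=ba^{1-\ell}$, then $K_{\rm RHC}$ is not stabilizing for any $N$. For fixed $M,\nu,d$, this error satisfies $\|\hat P\|\varepsilon_{\rm m}^2=O(1)$.*

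For fixed $M,\nu,d$, the horizon $N_0$ differs from the cutoff time (6) by a bounded amount. Part (b) matches the rate $a^{-4N}$ of Theorem 1. Part (c) shows that the modeling error allowed by Theorem 1 cannot be enlarged in general by more than a factor $O(\sqrt\ell)$.

*Example 1.* Take $\ell=10$, $M=2$, $\nu=1$, $d=0.1$, $P=0$ and an exact model. The ten-state system (9) is not stabilized by any $N\le54$. Theorem 1 gives $\mathcal G(K_{\rm RHC})\le1/16$ for every $N\ge146$, on the whole class. For (9) we have $\|P_\star\|>2.9\cdot10^5$, so the decay factor in [1, Thm. 1] still exceeds $0.999$ at $N=146$.

### B. Accurate terminal matrix

One might expect a terminal matrix that is accurate to one percent to remove this delay. The second construction shows that, for large $\ell$, it does not. It has inputs $u_0,\dots,u_{m-1}$ and a line of $n_y\triangleq m+\ell-1$ states. The input $u_0$ feeds the line. Every other input reaches one state of the line through its own copy of the amplifier in (9):
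$$\begin{aligned}y_1^+&=au_0,&y_j^+&=ay_{j-1}\quad(2\le j\le\ell),\\ \xi_{i,1}^+&=Mu_i,&\xi_{i,k}^+&=M\xi_{i,k-1}\quad(2\le k\le\ell-1),\\ y_{i+\ell}^+&=ay_{i+\ell-1}+b\,\xi_{i,\ell-1},&&\end{aligned}\tag{10}$$
where $1\le i\le m-1$.

The side inputs keep the controllability index equal to $\ell$. They are expensive, so a pulse launched by $u_0$ survives much longer than $\ell$ steps under the optimal controller. A small error in the terminal matrix can couple a new pulse to many earlier ones, and this creates positive feedback.

**Theorem 3.** *Fix $M>1$ and $\nu\in(0,1]$, and let both the model and the true system be (10).*

*(a) Fix $d\in(0,M-1)$, and let $m=\lfloor\log_a(d/b)\rfloor$. For all sufficiently large $\ell$, the system belongs to $\mathcal S(\ell,M,\nu,d)$ and has the following property. For every $\delta\in(0,1]$ and every*
$$N\le\ell+\log_a(d/b)-3-\frac{100a^2}{d^2\delta^2},$$
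*there is a $P$ with $P_\star\preceq P\preceq(1+\delta)P_\star$ for which $\rho(A_\star-B_\star K_{\rm RHC})>1$.*

*(b) Let $d=0$, so that $a=1$, and fix $\delta\in(0,1]$. For all sufficiently large $\ell$, there is an $m$ such that the system belongs to $\mathcal S(\ell,M,\nu,0)$ and such a $P$ exists for every*
$$N\le\frac{\log(1/b)}{16\,b}.$$

The terminal matrix in Theorem 3 depends on $N$, but the system does not.

## V. The worst-case prediction horizon

We can now answer Problem 1. For $d>0$, define
$$\Lambda\triangleq1+\frac{\log M}{\log(1+d)}.$$

**Theorem 4.** *Fix $M>1$ and $\nu\in(0,1]$. The following statements hold as $\ell\to\infty$.*

*(a) Fix $d\in(0,M-1)$. Uniformly in $\eta\in[\exp(-M^\ell),1]$, both $N_\star^0(\eta)$ and $N_\star(1,\eta)$ equal*
$$\Lambda\ell+\frac{\log(1/\eta)}{4\log(1+d)}+O(1).$$

*(b) Fix $d\in(0,M-1)$ and $\eta\in(0,1]$. There are $C_1,C_2>0$ such that, for all large $\ell$ and all $\delta\in(0,1]$,*
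$$\Lambda\ell-C_2/\delta^2\le N_\star(\delta,\eta)\le\Lambda\ell+C_2,$$
*and $N_\star(\delta,\eta)=1$ if $\delta\le C_1/\sqrt\ell$.*

*(c) Let $d=0$, and fix $\delta,\eta\in(0,1]$. Then*
$$N_\star(\delta,\eta)=\Theta(\ell M^\ell).$$
*Moreover, $N_\star^0(\eta)\ge M^{\ell-1}/(2\nu)$ for all large $\ell$.*

Thus, with a margin, the rule of [1] has the right order, and its worst-case correction factor is exactly $\Lambda$. Without a margin, it can be exponentially too short.

Part (b) describes a transition in the value of the terminal cost. If $\delta\sqrt\ell\to0$, every horizon is near-optimal for large $\ell$. If $\delta\sqrt\ell\to\infty$, the required horizon is $(\Lambda+o(1))\ell$, the same as with no terminal cost.

*Remark 3.* The regret analysis in [1, Sec. VI-B] needs a gap of order $t^{-1/2}$ from models with $\varepsilon_{\rm m}=O(t^{-1/4})$, and it uses a horizon of order $\|P_\star\|\log t$. If these models lie in $\mathcal S(\ell,M,\nu,d)$ with $d>0$, Theorem 1 gives such a gap, for large $t$, with $P=0$ and $N=\lceil T+2+\frac18\log_at\rceil$, where $T$ is given by (6).

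## VI. Conclusions

We have determined how the worst-case horizon of receding-horizon LQ control grows with the controllability index, for an exact model and a terminal matrix of fixed relative error. Under norm and controllability bounds alone, it is of order $\ell M^\ell$. With a margin $d\in(0,M-1)$, it is $\Lambda\ell$ up to an additive constant.

Some cases remain open. For $d=0$ and the particular choice $P=0$, our bounds differ by a factor of order $\ell$. For $d\ge M-1$, Theorem 1 holds but our constructions do not apply. Theorem 3 uses a growing number of inputs, and we do not know the corresponding thresholds for a single input.

## Appendix I. Technical tools

Every noise-free trajectory $\bar\omega_t=(\bar x_t,\bar u_t)$ of $(A_\star,B_\star)$ and every sequence $\boldsymbol\mu$ satisfy
$$\langle(\mathcal D\boldsymbol\mu)_t,\bar\omega_t\rangle=\mu_t^\top\bar x_t-\mu_{t+1}^\top\bar x_{t+1}.\tag{11}$$
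Let $H\triangleq I+B_\star^\top P_\star B_\star$. For $u=-K_\star x+v$, the usual completion of squares gives
$$\|x\|^2+\|u\|^2+\|L_\star x+B_\star v\|_{P_\star}^2=\|x\|_{P_\star}^2+\|v\|_H^2.\tag{12}$$
In particular, $\|L_\star x\|_{P_\star}\le\|x\|_{P_\star}$ and $\|B_\star v\|_{P_\star}\le\|v\|_H$.

**Lemma 3.** *If $\pm(F-P_\star)\preceq\delta Y^\top Y$ and $\delta\|YP_\star^{-1/2}\|^2\le1/2$, then*
$$\big\|\big(\mathcal K_{A_\star,B_\star}(F)-K_\star\big)x\big\|_H\le2\delta\,\|YP_\star^{-1/2}\|\,\|YL_\star x\|.$$

*Proof.* Let $g=(\mathcal K_{A_\star,B_\star}(F)-K_\star)x$. Since $K_\star=B_\star^\top P_\star L_\star$, we have
$$(I+B_\star^\top FB_\star)g=B_\star^\top(F-P_\star)L_\star x.$$
The assumptions imply $F\succeq P_\star/2$. Hence
$$\tfrac12\|g\|_H^2\le(B_\star g)^\top(F-P_\star)L_\star x\le\delta\|YB_\star g\|\,\|YL_\star x\|.$$
Finally, $\|YB_\star g\|\le\|YP_\star^{-1/2}\|\,\|g\|_H$. ∎

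**Lemma 4.** *In the setting of Proposition 1, let*
$$x_{t+1}=L_\star x_t+B_\star v_t+w_t,\qquad\omega_t=(x_t,-K_\star x_t+v_t),$$
*where $\mathbf v$ and $\mathbf w$ are deterministic. Let $\boldsymbol\omega^0$ be the response to $\mathbf v=0$ and $\mathbf w=0$ from the same $x_0$. Then*
$$\|\mathbf x\|_{P_\star}\le\sqrt\tau\,\|x_0\|_{P_\star}+\sqrt{2\tau}\,\|\mathbf v\|_H+\tau\|\mathbf w\|_{P_\star},\tag{13}$$
$$\|\boldsymbol\omega-\boldsymbol\omega^0\|\le\|\mathbf v\|_H+\sqrt{2\tau}\,\|\mathbf w\|_{P_\star}.\tag{14}$$
*The same bounds hold with all sums restricted to $0\le t\le\bar t$.*

*Proof.* Put
$$\tilde L=P_\star^{1/2}L_\star P_\star^{-1/2},\qquad\tilde B=P_\star^{1/2}B_\star H^{-1/2},\qquad\tilde C=\begin{bmatrix}I\\-K_\star\end{bmatrix}P_\star^{-1/2}.$$
By (12), the matrix $[\tilde L\ \ \tilde B]$ is a contraction, so $\tilde B\tilde B^\top\preceq I-\tilde L\tilde L^\top$. Also, $\tilde C^\top\tilde C=I-\tilde L^\top\tilde L$. By (4) and $P_\star\succeq I$, we have $\|\tilde L^t\|\le\min\{1,a^{T-t}\}$. Therefore
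$$\sum_{t\ge0}\|\tilde L^t\|^2\le\sum_{t\ge0}\|\tilde L^t\|\le T+1+a/d=\tau.$$

For $|z|=1$, the matrix $\Phi=(I-z\tilde L)^{-1}$ thus has norm at most $\tau$. Direct multiplication gives
$$\Phi(I-\tilde L\tilde L^\top)\Phi^*=\Phi^*(I-\tilde L^\top\tilde L)\Phi=\Phi+\Phi^*-I.$$
Hence $\|\Phi\tilde B\|\le\sqrt{2\tau}$ and $\|\tilde C\Phi\|\le\sqrt{2\tau}$. Superposition and Parseval's identity give (13) and the second term of (14). Summing (12) from the zero initial state gives the first term of (14). The last claim follows from causality. ∎

## Appendix II. Proofs of the upper bounds

### A. Proof of Lemma 1

Let $\boldsymbol\mu$ be any complex sequence, and write $(\mathcal D\boldsymbol\mu)_t=(f_t,g_t)$. Iterating $\mu_t=f_t+A_\star^\top\mu_{t+1}$ and multiplying by $B_\star^\top$ gives, for $0\le k<\ell$,
$$(A_\star^kB_\star)^\top\mu_\ell=-g_{\ell-k-1}-\sum_{j=0}^{k-1}(A_\star^jB_\star)^\top f_{\ell-k+j}.$$
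The right-hand side has norm at most $\frac{M^{k+1}}{M-1}\max_{0\le t<\ell}\|(\mathcal D\boldsymbol\mu)_t\|$. Sum over $k$ and use $\nu\|\mu_\ell\|\le\|\mathcal C_\ell^\top\mu_\ell\|$ to obtain
$$\|\mu_\ell\|\le\Gamma\max_{0\le t<\ell}\|(\mathcal D\boldsymbol\mu)_t\|.$$
The choice $\boldsymbol\mu=\boldsymbol\lambda$ proves the first claim, by (2). The choice $\mu_t=z^{-t}\mu_0$ with $|z|=1$ gives $\|\mu_0\|\le\Gamma\|[\,zI-A_\star\ \ B_\star\,]^\top\mu_0\|$, which is the second claim. ∎

### B. Proof of Proposition 1

On square-summable sequences indexed by $\mathbb Z$, the operator $\mathcal D$ is a Fourier multiplier with symbol $z^{-1}[\,zI-A_\star\ \ {-B_\star}\,]^\top$. The margin therefore gives
$$\|\mathcal D\boldsymbol\mu\|\ge d\,\|\boldsymbol\mu\|.\tag{15}$$

Fix $t>t_0\ge0$. For $k\le t_0$, set $\varphi_k=0$ and $\mu_k=0$. For $k>t_0$, set
$$\varphi_k=a^{\min\{k,t\}-t_0-1},\qquad\mu_k=\varphi_k\lambda_k.$$
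The weights are bounded, so $\boldsymbol\mu$ is square-summable. Write $\Delta_k=\varphi_{k+1}-\varphi_k$. We have $(\mathcal D\boldsymbol\mu)_k=0$ for $k<t_0$. For $k\ge t_0$, (2) gives
$$(\mathcal D\boldsymbol\mu)_k=\varphi_{k+1}\omega_k-\Delta_k(\lambda_k,0).$$
Since $\lambda_k^\top x_k=V_k$, it follows that
$$\|(\mathcal D\boldsymbol\mu)_k\|^2=\varphi_{k+1}^2(V_k-V_{k+1})-2\varphi_{k+1}\Delta_kV_k+\Delta_k^2\|\lambda_k\|^2.$$
Sum over $k\ge t_0$ and use $\varphi_{t_0}=0$. The coefficient of $V_k$ becomes $\varphi_{k+1}^2-\varphi_k^2-2\varphi_{k+1}\Delta_k=-\Delta_k^2$. Thus
$$\|\mathcal D\boldsymbol\mu\|^2=\sum_{k\ge t_0}\Delta_k^2\big(\|\lambda_k\|^2-V_k\big).$$

Now $\Delta_{t_0}=1$, $\Delta_k=d\varphi_k$ for $t_0<k<t$, and $\Delta_k=0$ for $k\ge t$. With (15), we obtain
$$d^2\sum_{k>t_0}\varphi_k^2\|\lambda_k\|^2\le\|\lambda_{t_0}\|^2+d^2\sum_{t_0<k<t}\varphi_k^2\|\lambda_k\|^2.$$
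The terms with $k<t$ cancel. Hence $d\varphi_t\|\lambda_t\|\le\|\lambda_{t_0}\|$, which is (3).

For (5), take $t_0=0$ and use $\|\lambda_0\|^2\le\|P_\star\|V_0$. For (6), take $t_0=\ell$ and use Lemma 1. In both cases, $t\ge T$ implies $t>t_0$. ∎

### C. Proof of Lemma 2

We omit the subscripts of $\mathcal R$. Using $K_\star$ for $i$ steps shows that $x_0^\top Fx_0\le V_0+\delta V_i$. We have $V_i\le V_0$, and $V_i\le V_{i-1}\le\|\lambda_{i-1}\|^2$ for $i\ge1$. This proves both upper bounds.

The quantity $x_0^\top\mathcal R^{(i)}(P)x_0$ is a minimum of nondecreasing affine functions of $P$, so it is nondecreasing and concave in $P$. With $\delta_1=\min\{\delta,1\}$, we have $P\succeq(1-\delta_1)P_\star$, and hence
$$F\succeq(1-\delta_1)P_\star+\delta_1\mathcal R^{(i)}(0).$$
The first lower bound follows from $\mathcal R^{(i)}(0)\succeq0$.

For the second, let $j=i-1\ge0$, and let $\bar{\boldsymbol\omega}$ be any trajectory from $x_0$. By (2) and (11),
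$$\sum_{t<j}\langle\omega_t,\bar\omega_t\rangle+\lambda_j^\top\bar x_j=V_0.$$
Applying $\|f\|^2\ge2\langle f,g\rangle-\|g\|^2$ term by term gives
$$\sum_{t<j}\|\bar\omega_t\|^2+\|\bar x_j\|^2\ge2V_0-\sum_{t<j}\|\omega_t\|^2-\|\lambda_j\|^2\ge V_0-\|\lambda_j\|^2.$$
The minimum of the left-hand side is $x_0^\top\mathcal R^{(i)}(0)x_0$. This proves the second lower bound. ∎

### D. Proof of Theorem 1 and Remarks 1 and 2

We apply Proposition 1 and Lemmas 2–4 to the model, with $\hat H=I+\hat B^\top\hat P\hat B$. Let $\beta=\sqrt{2\tau\|\hat P\|}\,\varepsilon_{\rm m}$, so that $E=\gamma_N\delta+\beta$.

Fix $x_0$ with $\|x_0\|_{\hat P}=1$. In this proof, $\omega_t=(x_t,u_t)$ is the noise-free trajectory of the true system under $K_{\rm RHC}$. The optimal trajectory of the model is $\hat{\boldsymbol\omega}$, and $\|\hat{\boldsymbol\omega}\|=1$. We can write $x_{t+1}=\hat Lx_t+\hat Bv_t+w_t$ with
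$$v_t=(\hat K-K_{\rm RHC})x_t,\qquad w_t=[\,A_\star-\hat A\quad B_\star-\hat B\,]\,\omega_t.$$
At first, restrict all sums to $0\le t\le\bar t$. Put $U=\|\mathbf v\|_{\hat H}$ and $Z=\sqrt\tau\,\|\mathbf w\|_{\hat P}$.

*Step 1: the effect of the terminal error.* We claim that
$$U\le2\gamma_N\delta\,(1+\sqrt2\,U+Z).\tag{16}$$
If $\gamma_N=\sqrt\tau$, then $\delta\le1/20$. Lemmas 2 and 3 with $Y=\hat P^{1/2}$ give $\|v_t\|_{\hat H}\le2\delta\|x_t\|_{\hat P}$, and (13) yields (16).

Otherwise, $N\ge T+2$ and $\gamma_N=(1+1/d)\vartheta^2$, where $\vartheta=a^{-(N-T-2)}$. Take $Y=\hat P\hat L^{N-2}$. By (4), $\|Y\hat L^k\hat P^{-1/2}\|\le\vartheta a^{-k}$ for $k\ge0$. Since $\delta\vartheta^2\le1/20$, Lemmas 2 and 3 give $\|v_t\|_{\hat H}\le2\delta\vartheta\|Y\hat Lx_t\|$. Young's convolution inequality and $\sum_{k\ge1}a^{-k}=1/d$ give
$$\|Y\hat L\mathbf x\|\le\frac\vartheta d\big(1+\|\mathbf v\|_{\hat H}+\|\mathbf w\|_{\hat P}\big).$$
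This again yields (16).

*Step 2: stability.* Let $X=U+\sqrt2Z$. By (14), $\|\boldsymbol\omega-\hat{\boldsymbol\omega}\|\le X$. Hence $Z\le\beta\|\boldsymbol\omega\|\le\beta(1+X)$. Together with (16), this gives
$$X\le2E(1+\sqrt2X).$$
Since $E\le1/20$, we obtain $X\le2.4E$, uniformly in $\bar t$. Thus the trajectory is square-summable for every $x_0$, and the closed loop is Schur stable. Over the infinite horizon,
$$\|\boldsymbol\omega-\hat{\boldsymbol\omega}\|\le2.4E.\tag{17}$$

*Step 3: performance.* Let $\boldsymbol\omega^\star$ be the optimal trajectory of the true system from $x_0$, and let $\mathcal D$ refer to the true system. The difference $\boldsymbol\omega-\boldsymbol\omega^\star$ is a square-summable trajectory from the zero state. By (11), it is orthogonal on $t\ge0$ to $\mathcal D\boldsymbol\mu$ for every square-summable $\boldsymbol\mu$. By (2), this includes $\boldsymbol\omega^\star$. With $\hat\lambda_t=\hat P\hat L^tx_0$, we therefore have
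$$\|\boldsymbol\omega\|^2-\|\boldsymbol\omega^\star\|^2=\|\boldsymbol\omega-\boldsymbol\omega^\star\|^2=\langle\boldsymbol\omega-\boldsymbol\omega^\star,\ \boldsymbol\omega-\mathcal D\hat{\boldsymbol\lambda}\rangle.\tag{18}$$
The costate equation of the model and (13) give
$$\|\mathcal D\hat{\boldsymbol\lambda}-\hat{\boldsymbol\omega}\|\le\sqrt2\,\varepsilon_{\rm m}\|\hat{\boldsymbol\lambda}\|\le\beta.$$
By (17) and (18), $\|\boldsymbol\omega-\boldsymbol\omega^\star\|\le3.4E$. Using (17) once more,
$$\big|\,\|\boldsymbol\omega^\star\|-1\big|\le6E\le0.3.\tag{19}$$
Consequently,
$$\frac{\|\boldsymbol\omega\|^2}{\|\boldsymbol\omega^\star\|^2}-1\le\Big(\frac{3.4E}{0.7}\Big)^2\le25E^2.$$
This holds for every normalized $x_0$ and proves the theorem. ∎

For Remark 1, apply (19) with $P=\hat P$, so that $E=\beta$. It gives $P_\star\preceq2\hat P$ and $\pm(P_\star-\hat P)\preceq14\beta\hat P$, from which the remark follows.

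For Remark 2, let $d$ be the margin. Choose $|z|=1$ and a complex unit vector $x_0$ with $\|x_0^*[\,zI-A_\star\ \ B_\star\,]\|=d$. Along the optimal trajectory from $x_0$, we have $|x_0^*x_{t+1}-zx_0^*x_t|\le d\|\omega_t\|$. Since $x_t\to0$, this implies $1\le d\sum_t\|\omega_t\|$. With $V_t=x_t^*P_\star x_t$, the relations $\|\omega_t\|^2=V_t-V_{t+1}\ge V_t/\|P_\star\|$ give
$$\|\omega_t\|\le2\|P_\star\|^{1/2}\big(\sqrt{V_t}-\sqrt{V_{t+1}}\big).$$
Summing yields $1\le2d\|P_\star\|$.

## Appendix III. Proofs of the lower bounds

### A. Membership in the class

Assume that $a^2+b^2\le M^2$, and let $(A,B)$ be (9) or (10). The rows of $A$ have disjoint supports and norm at most $M$. The same holds for $B$. Hence $\|A\|,\|B\|\le M$.

Up to a permutation of its columns, $\mathcal C_\ell$ is a square diagonal matrix. Its diagonal entries are powers of $M$, powers of $a$, or $\nu$. Thus $\mathcal C_\ell\mathcal C_\ell^\top\succeq\nu^2I$, and the controllability index is exactly $\ell$.

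Each state equation contains one term with coefficient $a$ or $M$, and the variable in this term appears on no other right-hand side. Let $\Pi$ select the corresponding columns of $[A\ \ B]$. Then $[A\ \ B]\Pi$ is diagonal with entries at least $a$. For $|z|=1$,
$$\underline\sigma\big([\,zI-A\ \ B\,]\big)\ge\underline\sigma\big(z[I\ \ 0]\Pi-[A\ \ B]\Pi\big)\ge a-1=d.$$

### B. A scalar recursion

Both examples reduce to one scalar recursion through the usual prediction step for input delays. Put
$$r=\sum_{k=0}^{\ell-1}M^{2k},\qquad s=\frac{\nu^2}r\le b^2.$$
Starting from $p_0=0$, define
$$p_{j+1}=1+\frac{a^2p_j}{1+sp_j},\qquad q_j=sp_j,\qquad\alpha_j=\frac a{1+q_j}.\tag{20}$$
This is the Riccati recursion for $\bar y^+=a\bar y+\nu u$ with stage cost $\bar y^2+ru^2$. Minimizing $ru^2+p_j(\bar y^+)^2$ gives $\bar y^+=\alpha_j\bar y$. The sequence $p_j$ increases to the positive fixed point $p_\infty$, and we define $q_\infty$ and $\alpha_\infty$ accordingly.

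Since $p_{j+1}\le1+a^2p_j$, we have $p_j\le\sum_{k<j}a^{2k}$. For $d>0$, this gives
$$q_j\le\frac{b^2(a^{2j}-1)}{2d}.\tag{21}$$
The fixed-point equation reads $a\alpha_\infty=1-s/q_\infty$. Hence $a\alpha_\infty<1$, and for $d>0$,
$$q_\infty>a^2-1\ge2d,\qquad a\alpha_\infty\ge1-\frac{b^2}{2d}.\tag{22}$$

### C. Proof of Theorem 2

An input needs $\ell$ steps to reach $y$. Therefore $\bar y_t\triangleq y_{t+\ell-1}$ is a linear function $\psi^\top x_t$ of the current state, and
$$\bar y_{t+1}=a\bar y_t+\nu u_t.$$
The coefficient of $y$ in $\psi$ is $a^{\ell-1}$, and that of $\xi_k$ is $\nu a^{k-1}M^{-k}\le1$.

Each input $u_t$, together with the amplifier states that it generates, costs $ru_t^2$. The total cost of a trajectory is thus
$$x_0^\top Cx_0+\sum_{t\ge0}\big(\bar y_t^2+ru_t^2\big).$$
The first term does not depend on the inputs. It consists of the cost of the initial amplifier contents and of $\sum_{t\le\ell-2}y_t^2$. It follows that $P_\star=C+p_\infty\psi\psi^\top$. By (22), $p_\infty\ge2dr$, which gives the stated lower bound on $\|P_\star\|$.

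We also need an upper bound. A unit initial value of $\xi_k$ costs at most $rM^{-2k}$ inside the amplifier. For $t\le\ell-1$, write $y_t=\psi_t^\top x_0$. The vectors $\psi_t$ are nonnegative and satisfy $\psi_{t+1}\ge a\psi_t$ entrywise, with $\psi_{\ell-1}=\psi$. Hence
$$\operatorname{tr}C\le\frac r{M^2-1}+\frac{\|\psi\|^2}{a^2-1}.$$
Use $M^2-1\ge a^2-1\ge2d$, $p_\infty\ge\max\{1,2dr\}$ and $\|\psi\|\ge1$ to obtain
$$\operatorname{tr}P_\star\le\Big(1+\frac1{2d}+\frac1{4d^2}\Big)p_\infty\|\psi\|^2\le\Big(\frac ad\Big)^2p_\infty\|\psi\|^2.\tag{23}$$

*Part (a).* Let $j=\max\{N-\ell,0\}$. With $P=0$, the planned inputs $u_t$ with $t\ge j$ do not affect $y_0,\dots,y_{N-1}$, so they are zero. The remaining inputs minimize $\sum_{t<j}(ru_t^2+\bar y_{t+1}^2)$. Thus the RHC input is a multiple of $\bar y$, and the closed loop satisfies $\bar y^+=\alpha_j\bar y$. In particular, $\alpha_j$ is a closed-loop eigenvalue. For $j\le j_0\triangleq N_0-\ell$, (21) gives $q_j\le d$, and hence $\alpha_j\ge1$.

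*Part (b).* We may assume that the closed loop is stable. By (20),
$$q_\infty-q_{j+1}=\alpha_\infty\alpha_j(q_\infty-q_j),\qquad\alpha_j-\alpha_\infty=\frac{\alpha_\infty\alpha_j}a(q_\infty-q_j).$$
We have $\alpha_j\ge\alpha_\infty$, and $q_\infty-q_{j_0}\ge d$ by (22). For $j=N-\ell$, it follows that
$$\alpha_j-\alpha_\infty\ge\frac da\,\alpha_\infty^{2(N-N_0+1)}.$$
Completing the square in the scalar problem shows that the excess cost from $x_0$ is
$$\frac{(r+\nu^2p_\infty)(\alpha_j-\alpha_\infty)^2}{\nu^2(1-\alpha_j^2)}\,\bar y_0^2\ \ge\ p_\infty(\alpha_j-\alpha_\infty)^2(\psi^\top x_0)^2.$$
Taking traces and using (23) gives
$$\mathcal G(K_{\rm RHC})\ge(d/a)^4\,\alpha_\infty^{4(N-N_0+1)}.$$
Since $N-N_0+1<d/b^2$, (22) and Bernoulli's inequality give $(a\alpha_\infty)^{N-N_0+1}\ge1/2$. This proves (b).

*Part (c).* Keep $\bar y=\psi^\top x$ as defined for the model, and use $(\xi,\bar y)$ as coordinates. On the true system,
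$$\bar y^+=a\bar y+\nu u-b\,\xi_{\ell-1},\qquad\nu u=-(a-\alpha_j)\bar y.$$
For $z>0$, the sequences $\bar y_t=z^t$ and $\xi_{k,t}=(M/z)^ku_t$ form a closed-loop solution if
$$z=\alpha_j+(a-\alpha_j)z^{1-\ell}.$$
At $z=1$ the right-hand side equals $a>1$, and it stays bounded as $z\to\infty$. Hence there is a root $z>1$.

Finally, $q_\infty\le s+a^2$ gives $p_\infty=O(M^{2\ell})$, and $\|\psi\|^2\le a^{2\ell-2}+\ell=O(a^{2\ell})$. By (23) for the model, $\|\hat P\|=O\big((aM)^{2\ell}\big)=O(\varepsilon_{\rm m}^{-2})$. ∎

### D. Proof of Theorem 3

For large $\ell$, we have $a^2+b^2\le M^2$, so Appendix III-A applies. In this proof, time is written in parentheses.

*Step 1: the optimal controller.* Define
$$\bar y_j(t)=\begin{cases}y_{j+\ell-1}(t+\ell-1),&1\le j\le m,\\ y_{n_y}(t+n_y-j),&m<j\le n_y.\end{cases}$$
Every input needs at least $\ell$ steps to reach $y_\ell,\dots,y_{n_y}$. Hence each $\bar y_j(t)$ is a linear function of $x(t)$, and
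$$\bar y_1^+=a^\ell u_0,\qquad\bar y_{j+1}^+=a\bar y_j+\nu u_j\ \ (1\le j<m),\qquad\bar y_{j+1}^+=\bar y_j\ \ (m\le j<n_y).$$

With $r_0=\sum_{k<\ell}a^{2k}$, the total cost is
$$x(0)^\top Cx(0)+\sum_{t\ge0}\Big(\sum_{j=1}^m\bar y_j(t)^2+r_0u_0(t)^2+r\sum_{j=1}^{m-1}u_j(t)^2\Big).$$
The first term does not depend on the inputs. It is a sum of squares that includes $\sum_{t\le\ell-2}y_{n_y}(t)^2=\sum_{j>m}\bar y_j(0)^2$.

The remaining problem splits into scalar problems, one for each value of $j-t$, and (20) solves them. Set $\bar p_j=p_{m+1-j}$ for $j\le m$, and $\bar p_j=1$ for $j>m$. Then
$$x^\top P_\star x=x^\top Cx+\sum_{j=1}^m\bar p_j\bar y_j^2\ \ge\ \sum_{j=1}^{n_y}\bar p_j\bar y_j^2.$$
The optimal controller has $u_0=0$ and gives $\bar y_{j+1}^+=\alpha_{m-j}\bar y_j$ for $1\le j<m$. The matrix $H$ is diagonal, and its entry for $u_0$ is $H_0=r_0+a^{2\ell}p_m$.

*Step 2: a shift register.* Define
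$$g_1=a^\ell,\qquad g_{j+1}=\alpha_{m-j}g_j\ \ (1\le j<m),\qquad g_j=g_m\ \ (j>m),$$
and put $\zeta_j=\bar y_j/g_j$ and $\pi_j=\bar p_jg_j^2$. For $j<m$, we have $\bar p_j=1+a\alpha_{m-j}\bar p_{j+1}\ge\alpha_{m-j}^2\bar p_{j+1}$. Hence $\pi_j$ is nonincreasing. By Step 1,
$$x^\top P_\star x\ge\sum_{j=1}^{n_y}\pi_j\zeta_j^2.\tag{24}$$

Use the normalized input $\tilde v=H^{1/2}(u+K_\star x)$, and set $\zeta_0=0$. The dynamics become
$$\zeta_{i+1}^+=\zeta_i+\sqrt{c_i}\,\tilde v_i,\qquad0\le i<n_y,\tag{25}$$
for constants $c_i\ge0$, where $c_0=1/H_0$. For $i\ge m$, we have $c_i=0$ and the input term is absent.

By (12), every trajectory from $x(0)=0$ satisfies
$$x(t)^\top P_\star x(t)\le\sum_{t'<t}\|\tilde v(t')\|^2.\tag{26}$$
For $k\le n_y$, apply $\tilde v_i(i)=\sqrt{c_i}$ for $i<k$, and let all other normalized inputs be zero. Then $\zeta_k(k)=\sum_{i<k}c_i$, so (24) and (26) give
$$\sum_{i<k}c_i\le1/\pi_k.\tag{27}$$

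*Step 3: the terminal matrix.* Take $k\ge1$ with $N+k\le n_y$. Define
$$f(x)=\zeta_N-\frac1{\sqrt k}\sum_{j=1}^k\zeta_{N+j},\qquad\theta=\frac{\delta\pi_{N+k}}2,$$
and let $x^\top Px=x^\top P_\star x+\theta f(x)^2$. The coefficients of $f$ have squared norm $2$. By (24) and the monotonicity of $\pi_j$,
$$\theta f(x)^2\le\delta\,x^\top P_\star x.\tag{28}$$
Thus $P_\star\preceq P\preceq(1+\delta)P_\star$.

By (12), the RHC controller minimizes $\sum_{t<N}\|\tilde v(t)\|^2+\theta f(x(N))^2$. Put $\Sigma=\sum_{j=1}^k\zeta_j(0)$. By (25),
$$f(x(N))=-\Sigma/\sqrt k+\langle\mathbf h,\tilde{\mathbf v}\rangle$$
for a fixed sequence $\mathbf h$. Its entries at time $0$ include $h_0(0)=\sqrt{c_0}$ and $h_i(0)=-\sqrt{c_i/k}$ for $1\le i<k$. By (26) and (28), $\theta\|\mathbf h\|^2\le\delta\le1$. The minimizer is therefore
$$\tilde{\mathbf v}=\frac{\bar\theta\,\Sigma}{\sqrt k}\,\mathbf h,\qquad\bar\theta=\frac\theta{1+\theta\|\mathbf h\|^2}\ge\frac{\delta\pi_{N+k}}4.$$

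*Step 4: an instability criterion.* Under the RHC controller, $(\zeta_1,\dots,\zeta_k)$ obeys the autonomous recursion
$$\zeta_{i+1}^+=\zeta_i+\beta_i\sum_{j=1}^k\zeta_j,\qquad0\le i<k,\tag{29}$$
where $\beta_0=\bar\theta c_0/\sqrt k$ and $\beta_i=-\bar\theta c_i/k$ for $i\ge1$. The map from $x$ to $(\zeta_1,\dots,\zeta_k)$ is onto, because $\tilde v_0$ alone can produce any values in (25). Hence every eigenvalue of (29) is an eigenvalue of $A_\star-B_\star K_{\rm RHC}$.

For $z>0$, set
$$\zeta_j[z]=\sum_{i<j}\beta_iz^{i-j},\qquad\Sigma[z]=\sum_{j=1}^k\zeta_j[z].$$
Then $z\zeta_{i+1}[z]=\zeta_i[z]+\beta_i$, so $z$ is an eigenvalue of (29) whenever $\Sigma[z]=1$. We have $\Sigma[z]\to0$ as $z\to\infty$. By (27),
$$\Sigma[1]=\sum_{i<k}(k-i)\beta_i\ge\bar\theta\Big(\frac{\sqrt k}{H_0}-\frac1{\pi_k}\Big).$$
By continuity, there is an eigenvalue $z>1$ provided that
$$\delta\,\frac{\pi_{N+k}}{H_0}\Big(\sqrt k-\frac{H_0}{\pi_k}\Big)>4.\tag{30}$$

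*Step 5: part (a).* By (21) and the choice of $m$,
$$\sum_{j<m}q_j\le\frac{b^2a^{2m}}{4d^2}\le\frac14.$$
Hence $g_m\ge a^{n_y}\exp(-1/4)$, and $\pi_j\ge g_m^2\ge a^{2n_y}/2$ for all $j\le n_y$. Also,
$$H_0\le\sum_{i=0}^{n_y}a^{2i}\le a^{2n_y}\frac ad.$$
Thus $\pi_j/H_0\ge d/(2a)$ for all $j\le n_y$.

Take $k=\lfloor100a^2/(d\delta)^2\rfloor+1$. The assumed bound on $N$ ensures $N+k\le n_y$. The left-hand side of (30) is at least
$$\frac{\delta d\sqrt k}{2a}-\delta>5-\delta\ge4.$$

*Step 6: part (b).* For $a=1$, the fixed-point equation is $q_\infty^2=s(1+q_\infty)$. Therefore $\sqrt s\le q_\infty\le s+\sqrt s\le2b$. In particular, $p_\infty\ge1/b\ge\ell$ for large $\ell$. It follows that
$$H_0=\ell+p_m\le2p_\infty,\qquad g_j\ge\exp(-2bj).$$

Let $k=\lfloor1/(4b)\rfloor$ and $\bar N=\log(1/b)/(16b)$. Choose $m\ge\bar N+k$ so large that $\bar p_j\ge p_\infty/2$ for all $j\le\bar N+k$. For these $j$,
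$$\pi_j/H_0\ge\tfrac14\exp(-4bj).$$
Hence $\pi_k/H_0\ge1/11$, and $\pi_{N+k}/H_0\ge b^{1/4}/11$ for every $N\le\bar N$. For large $\ell$, the left-hand side of (30) is at least $\delta b^{1/4}(\sqrt k-11)/11$, which tends to infinity with $\ell$. ∎

### E. Proof of Theorem 4

For fixed $d\in(0,M-1)$ and large $\ell$, we have $a^2+b^2\le M^2$. By (1), the cutoff time (6), the horizon $N_0$ and the number $\ell+\log_a(d/b)$ all equal $\Lambda\ell+O(1)$.

*Part (a).* The upper bound is (8). By Theorem 2(a) and (b), system (9) with $P=0$ has $\mathcal G(K_{\rm RHC})>\eta$ for all
$$N<N_0-1+\log_a\frac d{2a}+\frac14\log_a\frac1\eta.$$
The restriction $N<d/b^2$ holds in this range for large $\ell$, because the right-hand side is $O(M^\ell)$.

*Part (b).* The upper bound follows from (8), and the lower bound from Theorem 3(a). If $\delta\sqrt\tau\le\sqrt\eta/20$, Theorem 1 gives $\mathcal G(K_{\rm RHC})\le\eta$ for every $N$. Since $\tau=O(\ell)$, this proves the last claim.

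*Part (c).* By Lemma 1, $\mathcal S(\ell,M,\nu,0)=\mathcal S(\ell,M,\nu,1/\Gamma)$. Using (6) and (8) with $d=1/\Gamma$ gives
$$N_\star(\delta,\eta)=O(\Gamma\log\Gamma)=O(\ell M^\ell).$$
Theorem 3(b) gives the matching lower bound. Finally, Theorem 2(a) with $d=b$ applies for large $\ell$ and gives
$$N_\star^0(\eta)>N_0\ge\frac{\log3}{2\log(1+b)}\ge\frac1{2b}=\frac{M^{\ell-1}}{2\nu}.\qquad∎$$
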